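# Distinguishing between distribution tail models when the start of the tail is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the choice of the number $k$ of largest order statistics in tests for tail models, given an i.i.d. sample from a continuous distribution. For an arbitrary model we propose sequential rules that choose $k$ from the data and keep their level at every sample size. We give a necessary and sufficient condition for a model to be testable against an arbitrary set of alternatives whose tails start at unknown levels, when power must survive perturbations of order $\sqrt k$ in the expected exceedance counts. In the same sense, every test is dominated by one of our rules. For classes separated by a von Mises distribution in the star or convex order, we find the exact detection boundary without such perturbations.

## 1 Introduction

Inference about a distribution tail rests on the $k$ largest observations, and its conclusions depend on $k$. There is a developed theory of this choice for estimators, but very little for tests. Rodionov [1] proposed a scale-free and a location- and scale-free procedure for selecting between two classes of tails separated by a cdf $F_0$. In Section 3.4 of that paper he explains why rules designed for estimators do not carry over, and notes that the review [2] leaves the optimal choice of $k$ open. He suggests that multiple testing or sequential analysis may help. This is the problem we study.

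If the cdf $F$ is fixed and $n\to\infty$, every intermediate $k$ eventually falls in the region where the model holds. In a given sample, however, the model may describe only the top $K$ observations, with $K$ unknown, and the next ones may follow the competing model. We therefore work at fixed $n$, or let $F$ depend on $n$. For i.i.d. observations with a continuous cdf we prove the following.

1. For an arbitrary model there is a family of sequential rules with finite-sample level. They need no separating cdf and no extreme value condition. The default rule is location- and scale-free whenever the model is.
2. An inequality of Kraft type determines which sets of alternatives can be detected, and every test is dominated by a rule of the family. These statements concern power that is stable under changes of order $\sqrt k$ in the expected exceedance counts.
3. Let two classes be separated by a von Mises cdf with index $\gamma\ge0$, and let the tail depart from it by a margin $\Delta\to0$ over the top $K$ observations, with $K$ intermediate. If $\Delta$ and $K$ are unknown, the boundary for correct selection is
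$$K\Delta^2=2\kappa^2\ln\ln K .$$
Here $\kappa=1$ in the scale-free problem and $\kappa=1+\gamma$ in the location- and scale-free problem. The lower bound holds for all procedures, with no stability requirement.

Section 2 discusses earlier work. The rules are introduced in Sections 3.1 and 3.2, their optimality is stated in Section 3.3, and Section 3.4 gives exact boundaries and examples. The proofs are collected in Section 4.

## 2 Earlier approaches to the choice of $k$

The procedures of [1, 3] and the tests for Weibull-type tails of [4] are analysed for a given intermediate sequence, that is, $k\to\infty$ and $k/n\to0$. Threshold selection methods, including sequences of goodness-of-fit tests, are reviewed in [5]. For estimating the tail index, sequential choices of $k$ are studied in [6–10]. Of these, the stagewise lack-of-fit tests of Grama and Spokoiny [7] are closest in spirit to our rules. Carpentier and Kim [8] showed that adaptive estimation must lose an iterated logarithm.

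The iterated logarithm in sequential testing goes back to Farrell [11]. Agrawal, Ram and Ramdas [12] extend his lower bound to arbitrary composite nulls and give conditions under which its order is attained. Their bounds concern stopping times in an i.i.d. stream. Ours concern all tests based on the whole sample, and are attained up to an additive constant in the distance.

Several ingredients are borrowed. Minimizing a divergence over a neighbourhood of the empirical cdf is Zeitouni and Gutman's version of Hoeffding's test [13]; see also the taut string method [14]. Additive calibration across scales is due to Dümbgen and Spokoiny [15], and its iterated-logarithm form to Dümbgen and Wellner [16]. Kraft-type weights are standard in model selection [17], as are shrinking neighbourhoods in robust statistics [18]. Lemma 9 is a quantitative form of Lemma 7.4 of Dümbgen and Walther [19].

## 3 Main results

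Let $X_1,\dots,X_n$ be i.i.d. with cdf $F$, order statistics $X_{(1)}\le\dots\le X_{(n)}$ and empirical cdf $\mathbb F_n$. All cdfs except $\mathbb F_n$ are continuous, and $\overline F=1-F$. A *test* is any measurable function of the sample with values in $[0,1]$.

### 3.1 Depth and two distances

A *model* is any set $A$ of cdfs. We say that $F$ *follows $A$ above $u$* if $F$ coincides on $[u,\infty)$ with some $G\in A$. We then also say that $F$ follows $A$ to *depth* $n\overline F(u)$. Nothing is assumed about $F$ below $u$.

For integers $1\le k\le n$ put
$$d_k(F,H)=\frac1{\sqrt k}\sup_x\Big|\min\{n\overline F(x),k\}-\min\{n\overline H(x),k\}\Big| .$$
This is a pseudometric bounded by $\sqrt k$. The inequality $d_k(F,H)\le r$ says that, down to depth $k$, the expected exceedance counts differ by at most $r\sqrt k$. This is the order of their sampling error. Next, put
$$\chi(H,G)=\Big(n\int\Big(\frac{dH}{dG}-1\Big)^2dG\Big)^{1/2},\qquad \rho_k^r(F,G)=\inf\{\chi(H,G):d_k(F,H)\le r\},$$
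with $\chi=\infty$ unless $H\ll G$. Our statistic is
$$T_k(G)=\rho_k^1(\mathbb F_n,G).$$

It is the value of a quadratic program. The top $k$ order statistics cut the line into $k+1$ intervals. Let $g_1/n,\dots,g_{k+1}/n$ be their $G$-probabilities, listed from the right. By monotonicity, the constraint on $H$ need only be checked at these order statistics. Jensen's inequality then gives
$$T_k(G)^2=\min\sum_{i=1}^{k+1}\frac{(p_i-g_i)^2}{g_i},\tag{1}$$
where $0/0=0$ and the minimum is over $p_i\ge0$ with sum $n$ such that
$$i-\sqrt k\le\min\{p_1+\dots+p_i,\,k\}\le i-1+\sqrt k,\qquad i\le k.$$
In particular, $T_k(G)$ depends only on $G(X_{(n)}),\dots,G(X_{(n-k+1)})$.

### 3.2 Sequential model selection

Call $j(k)=1+\lfloor\log_2k\rfloor$ the *octave* of $k$.

**Definition 1.** A *boundary* is a sequence of numbers $b_j\ge0$ with $\sum_{j\ge1}e^{-b_j^2/2}\le1$. The *default boundary* is $b_j^\circ=\sqrt{2\ln j}+2$.

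For the default boundary the sum is at most $\frac54e^{-2}$, and $b^\circ_{j(k)}=\sqrt{2\ln\ln k}+O(1)$.

Assign a boundary $b(G)$ to each $G\in A$ and fix a constant $q$. The depth at which $A$ is *refuted* is
$$\hat k(A)=\min\{k\le n:\ T_k(G)\ge b_{j(k)}(G)+q\ \text{ for all }G\in A\},\tag{2}$$
with $\min\emptyset=\infty$. By (1), $T_k(G)$ is upper semicontinuous in the sample, so $\hat k(A)$ is measurable for every $A$. Given two models, we
$$\text{select the model with the larger value of }\hat k,\tag{3}$$
and make no decision in case of a tie. The smaller value is the data-driven choice of $k$.

The *default rule* uses $b^\circ$ for all $G$. It is scale-free, or location- and scale-free, whenever the models are closed under the corresponding maps.

**Theorem 1.** *For every $\alpha\in(0,1)$ there is $q=q(\alpha)>0$ such that the following holds for all $n$, all models and all boundaries. If $F$ follows $A$ above $u$, and $N_u$ is the number of observations exceeding $u$, then*
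$$P_F\big(\hat k(A)>N_u\big)\ge1-\alpha .$$
*For the default rule, one event of probability at least $1-\alpha$ serves for all such $A$ and $u$.*

The case $u=-\infty$ is included, so $I(\hat k(A)<\infty)$ is a level $\alpha$ test of $A$. From now on $q=q(\alpha)$.

**Proposition 2.** *Let $r>0$. With $P_F$-probability at least $1-4/r^2$, we have $T_k(G)\ge\rho_k^{1+r}(F,G)$ for all $G$. In particular, if $\rho_k^{1+r}(F,G)\ge b_{j(k)}(G)+q$ for all $G\in A$, then $P_F(\hat k(A)\le k)\ge1-4/r^2$.*

Suppose that $F$ follows one model above $u$ and that the other model satisfies this condition. Then (3) is correct with probability at least $1-\alpha-4/r^2-P(N_u<k)$.

### 3.3 The choice of $k$: a necessary and sufficient condition

An *alternative* is any set $D$ of pairs $(F,k)$. A pair represents a tail $F$ that is visible to depth $k$. Let
$$D^r=\{(H,k):\ d_k(F,H)\le r\text{ for some }(F,k)\in D\}.$$
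Define
$$\beta_j^r(G)=\inf\{\chi(H,G):(H,k)\in D^r,\ j(k)=j\},\qquad S_r(A,D)=\sup_{G\in A}\sum_{j\ge1}e^{-\beta_j^r(G)^2/2},$$
with $\inf\emptyset=\infty$. The index $S_r$ involves only distances between pairs of distributions, with no entropy of $A$ or $D$.

**Theorem 3.** *For every $\alpha$ there is $R_1=R_1(\alpha)$ such that the following holds for all $n$, $A$, $D$ and $r\ge0$. If $S_{r+R_1}(A,D)\le1/2$, then*
$$b_j(G)=\min\{\beta_j^{r+R_1}(G),\ j+1\}\tag{4}$$
*are boundaries, and with them $P_H(\hat k(A)\le k)\ge1-\alpha$ for all $(H,k)\in D^r$.*

**Theorem 4.** *For every $\eta\in(0,1)$ and $c\ge0$ there is $R_2=R_2(\eta,c)$ such that the following holds for all $n$, $G$, $D$ and $r\ge0$. If some test $\varphi$ satisfies $E_H\varphi\ge E_G\varphi+\eta$ for all $(H,k)\in D^{r+R_2}$, then $\beta_j^r(G)\ge c$ for all $j$, and*
$$\sum_{j\ge1}e^{-(\beta_j^r(G)-c)^2/2}\le\frac12 .\tag{5}$$

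Together these theorems characterize testability.

**Corollary 5.** *Let $A_n$ be arbitrary models and $D_n$ arbitrary alternatives. The following are equivalent.*

*(a) There are tests $\varphi_n$ with $\sup_{G\in A_n}E_G\varphi_n\to0$ and, for every $r$, $\inf_{(H,k)\in D_n^r}E_H\varphi_n\to1$.*

*(b) $S_r(A_n,D_n)\to0$ for every $r$.*

*When they hold, one can take $\varphi_n=I(\hat k(A_n)<\infty)$ with boundaries of the form (4).*

They also show that the rules (2) form a complete class. The test $\varphi$ below may choose $k$ by any method and may use the whole sample.

**Corollary 6.** *For $\alpha,\eta\in(0,1)$ there is $R=R(\alpha,\eta)$ with the following property. Let $\varphi$ be a test with $E_G\varphi\le\alpha$ for all $G\in A$. Let $D$ be the set of all pairs $(F,k)$ such that $E_H\varphi\ge\alpha+\eta$ whenever $d_k(F,H)\le R$.*

*(i) There are boundaries for which $P_F(\hat k(A)\le k)\ge1-\alpha$ for all $(F,k)\in D$. If $A$ and $\varphi$ are location- and scale-invariant, so is this rule.*

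*(ii) For each $G\in A$ there is a set of octaves, with at most $Je^{-\sqrt{2\ln J}}$ elements among the first $J$ for every $J\ge2$, such that*
$$P_F\big(T_k(G)\ge b^\circ_{j(k)}+q\big)\ge1-\alpha$$
*for all $(F,k)\in D$ whose octave lies outside this set.*

Thus, up to the tolerance $R$, choosing $k$ amounts to dividing a unit budget $\sum_je^{-b_j^2/2}$ among the octaves, separately for each $G\in A$. Formula (4) gives a division that works whenever any test does. For each $G$, a competitor can improve on the default division only in a vanishing fraction of the octaves.

**Remark 1.** These results do not cover tests whose power comes from features too fine to move the exceedance counts by more than $O(\sqrt k)$. The constants $q$, $R_1$ and $R_2$ are not optimized, and we make no claim about performance in small samples. For the default rule, $\max_k(T_k(F)-b^\circ_{j(k)})$ is distribution-free, so a valid $q$ can be found by simulation.

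### 3.4 Exact boundaries. Examples

Write $Q_F(s)=F^{\leftarrow}(1-e^{-s})$ for $s>0$. In this section all quantile functions are continuous. Where $Q_F$ is twice continuously differentiable with $Q_F'>0$, its local shape is $\gamma_F=Q_F''/Q_F'$.

Let $F_0$ be a cdf whose quantile function $Q_0$ is positive and unbounded and has a local shape $\gamma_0$ on $(0,\infty)$. Assume the von Mises condition $\gamma_0(s)\to\gamma\in[0,\infty)$. We consider three problems.

**(S) Scale-free selection.** The models $A^-$ and $A^+$ consist of all $G$ for which $Q_G/Q_0$ is positive and nonincreasing, respectively positive and nondecreasing. Margin $\Delta\ne0$ means that $\Delta^{-1}\ln(Q_F/Q_0^{1+\Delta})$ is nondecreasing. Put $\kappa=1$.

**(LS) Location- and scale-free selection.** The models $A^-$ and $A^+$ consist of all $G$ for which $Q_G$ is a concave, respectively convex, function of $Q_0$. This is van Zwet's order [20], which, unlike the order in (S), is preserved by shifts. Margin $\Delta$ means that $(\gamma_F-\gamma_0)/\Delta\ge1$. Put $\kappa=1+\gamma$.

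**(GP) Testing the generalized Pareto model.** Here $A^-=A^+$ is the set of generalized Pareto laws with arbitrary shape, location and scale, and $F_0$ is standard exponential. Put $\kappa=1$.

Let $s_n=\ln(n/k_n)$. In (S) and (LS), a sequence $F_n$ has *margin $\Delta_n$ at depth $k_n$* if, for every $w>0$, the margin condition holds on $[s_n,s_n+w]$ for all large $n$. In (GP) the phrase means that $\gamma_{F_n}(s_n)\to0$ and that $\gamma_{F_n}'/\Delta_n\to1$ uniformly on each of these intervals.

The *wrong model* is $A^-$ if $\Delta_n>0$ and $A^+$ if $\Delta_n<0$. In (S) and (LS) the other one is the *right model*. Put
$$\ell(k)=\sqrt{2\ln\ln k\,/\,k}.$$

**Theorem 7.** *Let $k_n$ be an intermediate sequence and $\varepsilon\in(0,1)$.*

*(i) Let $F_n$ have margin $\Delta_n\to0$ at depth $k_n$, with $|\Delta_n|\ge(1+\varepsilon)\kappa\,\ell(k_n)$. Then the default rule refutes the wrong model by depth $k_n$ with probability tending to one. In (S) and (LS), if $F_n$ also follows the right model to depth $k_n$, then (3) selects it with probability at least $1-\alpha-o(1)$.*

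*(ii) For any tests $\varphi_n$ and either sign, there are $k_n'\in[\sqrt{k_n},k_n]$ and cdfs $F_n$ with margin $\pm(1-\varepsilon)\kappa\,\ell(k_n')$ at depth $k_n'$ such that*
$$E_{F_n}\varphi_n\le E_{F_0}\varphi_n+o(1).$$
*In (S) and (LS), $F_n$ follows the right model to depth $k_n'$. In these two problems, for every selection procedure there are two such sequences, one of each sign, at which the probabilities of correct selection sum to at most $1+o(1)$.*

**Example 1.** Condition $C_\delta(F_0,F)$ of [1] states that
$$Q_F(s+x)/Q_F(s)\ge Q_0(s+(1+\delta)x)/Q_0(s),\qquad s>\ln t_0,\ x>0.$$
Letting $x\to0$ shows that it implies margin $\delta$ in (S). Hence, if $n/t_0$ is intermediate and $\delta\to0$, the default rule succeeds as soon as
$$\delta^2\,n/t_0\ge(2+\varepsilon)\ln\ln(n/t_0),$$
without knowing $\delta$ or $t_0$. The cdfs constructed for part (ii) have $Q_F$ proportional to $Q_0^{1+\delta}$ in the tail, so they satisfy $C_\delta$ when $\ln Q_0$ is eventually concave. For such $F_0$ the constant 2 is exact in the framework of [1].

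**Example 2.** Let $Q_0(s)=\exp((\ln s/b)^2)$ for large $s$, as proposed in [1] for separating Weibull-type from log-Weibull-type tails. Then $\gamma_0(s)=O(s^{-1}\ln s)$. The log-Weibull tail $Q_F(s)=\mu+\sigma\exp(s^\vartheta)$, $0<\vartheta<1$, has $\gamma_F(s)\sim\vartheta s^{\vartheta-1}$. In (LS), part (i) applies once this tail holds to depth
$$(2+\varepsilon)\,\vartheta^{-2}(\ln n)^{2-2\vartheta}\ln\ln\ln n .$$

**Example 3.** The Weibull tail $Q_F(s)=s^\theta$, $\theta\ne1$, has $\gamma_F'(s)=(1-\theta)s^{-2}$. The lognormal tail with log-variance $\sigma^2$ has $\gamma_F'(s)\sim-\sigma(2s)^{-3/2}$. With probability tending to one, the default rule refutes the entire generalized Pareto family by depths
$$(2+\varepsilon)(\theta-1)^{-2}(\ln n)^4\ln\ln\ln n\quad\text{and}\quad(16+\varepsilon)\sigma^{-2}(\ln n)^3\ln\ln\ln n,$$
respectively.

The depths in Examples 2 and 3 are sufficient. Part (ii) does not assert that the iterated logarithm is needed against a single known alternative.

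## 4 Proofs

Throughout, $N(t)=\#\{i:n\overline F(X_i)\le t\}$. This counts $n$ independent uniform points of $[0,n]$. Note that $n\overline{\mathbb F}_n(x)$ lies between $N(t-)$ and $N(t)$ for $t=n\overline F(x)$.

For $h:[0,n]\to[-1,\infty)$ with $\int h=0$, let $G^h$ be the law with density $1+h(n\overline G(x))$ with respect to $G$. Then
$$\chi(G^h,G)=\|h\|_2,\qquad n\overline{G^h}(x)=t+\int_0^th\quad\text{for }t=n\overline G(x).\tag{6}$$
Every $H\ll G$ has this form.

### 4.1 Two lemmas

**Lemma 8.** *(a) $d_k(H,G)\le2\chi(H,G)$.*

*(b) If $c>0$ and $\rho_k^{r+2c}(F,G)>0$, then $\rho_k^r(F,G)\ge\min\{\rho_k^{r+2c}(F,G)+c,\ \sqrt k\}$.*

*Proof.* Let $\|h\|_2\le\sqrt k$ and $\theta\in[0,1]$. We have $|\int_0^th|\le\|h\|_2\sqrt t$. For $t\le4k$, the depths (6) under $G^h$ and $G^{\theta h}$ therefore differ by at most $2(1-\theta)\|h\|_2\sqrt k$. For $t\ge4k$, both are at least $t-\sqrt{kt}\ge2k$. Hence
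$$d_k(G^h,G^{\theta h})\le2(1-\theta)\|h\|_2 .$$
Taking $\theta=0$ gives (a), which is trivial when $\chi>\sqrt k$.

For (b), let $d_k(F,G^h)\le r$ and $\|h\|_2\le\sqrt k$. If $\|h\|_2\le c$, then (a) gives $\rho_k^{r+2c}(F,G)=0$, which is excluded. So we may take $\theta=1-c/\|h\|_2$, and obtain $\rho_k^{r+2c}(F,G)\le\|h\|_2-c$. ∎

**Lemma 9.** *Let $\sigma\ge2$. Let $h_1,\dots,h_J$ have zero integrals, be supported in disjoint intervals, and satisfy $\|h_i\|_2\le\sigma$ and $\|h_i\|_\infty\le1/\sigma$. Then, for every test $\varphi$ and $x>0$,*
$$\frac1J\sum_{i=1}^JE_{G^{h_i}}\varphi-E_G\varphi\le x^{-2}+J^{-1/2}e^{(\sigma+x+1)^2/4}.$$

*Proof.* Let $L_i$ be the likelihood ratio of the sample under $G^{h_i}$ with respect to $G$. For $|h|\le1/2$,
$$(1+h)\ln(1+h)\le h+h^2/2+|h|^3,\qquad(1+h)\ln^2(1+h)\le h^2 .$$
So under $G^{h_i}$ the variable $\ln L_i$ has mean at most $\sigma^2/2+\sigma$ and variance at most $\sigma^2$. Put $M=\exp(\sigma^2/2+(x+1)\sigma)$. Chebyshev's inequality gives $E_G[L_iI(L_i>M)]\le x^{-2}$.

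Let $\bar L$ and $\tilde L$ be the averages of the $L_i$ and of the $L_iI(L_i\le M)$. Let $\mathcal C$ record which observations fall in which of the intervals. Under $G$ and given $\mathcal C$, the $L_i$ are independent with mean one. Hence $E(\tilde L\mid\mathcal C)\le1$ and $\operatorname{Var}(\tilde L\mid\mathcal C)\le M/J$. The left-hand side of the lemma is at most
$$E_G(\bar L-1)_+=E_G(1-\bar L)_+\le E_G(1-\tilde L)_+\le(1-E_G\tilde L)+\sqrt{M/J},$$
and $1-E_G\tilde L\le x^{-2}$. ∎

### 4.2 Proof of Theorem 1

If $F=G$ on $[u,\infty)$, then (1) gives $T_k(G)=T_k(F)$ for $k\le N_u$. It is therefore enough to find $q$ such that, for all $n$ and every boundary $b$,
$$P_F\big(T_k(F)<b_{j(k)}+q\text{ for all }k\le n\big)\ge1-\alpha .$$

We use two published results.

- By the weighted approximation of [21] with exponent $\nu=1/6$, the process $N$ can be coupled with a Brownian bridge $B$ on $[0,n]$ so that $|N(t)-t-B(t)|\le\xi(1+t)^{1/3}$ for all $t$. Here $\xi$ is bounded in probability uniformly in $n$. The result is stated there for $1\le t\le n-1$. On the two remaining intervals both processes are bounded in probability.
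- Borell's inequality [22] states that $P(B\in C)\ge\Phi(-c_0)$ implies $P(B\in C+\lambda\mathcal K)\ge\Phi(\lambda-c_0)$ for closed $C$ and $\lambda>0$. Here $\Phi$ is the standard normal cdf and $\mathcal K=\{y:y(0)=y(n)=0,\ \|y'\|_2\le1\}$.

**Gaussian step.** Let $I_j=[0,\min(2^{j+1},n)]$ and $C_j=\{f:\sup_{I_j}|f|\le2^{j/2}/8\}$. A Brownian motion $W$ is the sum of a bridge and an independent linear process. By Anderson's inequality,
$$P(B\in C_j)\ge P\big(\sup\nolimits_{[0,2]}|W|\le1/8\big)=:\Phi(-c_0),\qquad c_0>0.$$
Choose $x>0$ with $2e^{-x^2/2}=\alpha/3$, and put $\lambda_j=\min(b_j,j)+c_0+x$. Then
$$\sum_jP(B\notin C_j+\lambda_j\mathcal K)\le e^{-x^2/2}\sum_j\big(e^{-b_j^2/2}+e^{-j^2/2}\big)\le\alpha/3 .$$
Choose $\xi_0$ with $P(\xi>\xi_0)\le\alpha/3$ for all $n$. Then choose $j_0=j_0(\alpha)$ such that
$$\xi_0(1+2^{j+1})^{1/3}+2(j+c_0+x)^2\le2^{j/2}/8,\qquad j\ge j_0.\tag{7}$$

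**Large $k$.** Suppose that $\xi\le\xi_0$ and that $B\in C_j+\lambda_j\mathcal K$ for all $j$. Let $j=j(k)\ge j_0$, and take $y\in\lambda_j\mathcal K$ with $B-y\in C_j$.

By (7), $\lambda_j^2\le k\le n$, so $[0,n]$ can be split into equal intervals of length between $\lambda_j^2$ and $2\lambda_j^2$. On each interval let $h$ be the average of $y'$. Then
$$|h|\le1,\qquad\int h=0,\qquad\|h\|_2\le\lambda_j,\qquad\Big|\int_0^th-y(t)\Big|\le2\lambda_j^2 .$$
By (7),
$$\Big|N(t)-t-\int_0^th\Big|\le2^{j/2}/4\le\sqrt k,\qquad t\in I_j .$$
If $2^{j+1}<n$, then (7) also shows that the nondecreasing functions $N(t)$ and $t+\int_0^th$ both exceed $2^j>k$ at $t=2^{j+1}$. Hence $d_k(\mathbb F_n,F^h)\le1$, and $T_k(F)\le\lambda_j\le b_j+c_0+x$.

**Small $k$.** In (1) take $p_1=\dots=p_k=1$. Each of $g_1,\dots,g_k$ is $n$ times a uniform spacing, so it and its reciprocal are bounded in probability uniformly in $n$. Further, $g_{k+1}$ is at least $n$ times the last spacing, and $|p_{k+1}-g_{k+1}|=|\sum_{i\le k}(g_i-1)|$. So there is $q_1=q_1(\alpha)$ such that $\max_{j(k)<j_0}T_k(F)\le q_1$ with probability at least $1-\alpha/3$.

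Any $q>\max(q_1,c_0+x)$ has the required property. ∎

### 4.3 Proofs of Proposition 2 and Theorem 3

We have $d_k(\mathbb F_n,F)\le k^{-1/2}\sup_{t\le k}|N(t)-t|$. The process $(N(t)-t)/(1-t/n)$ is a martingale with variance $t/(1-t/n)$. For $k\le n/2$, Doob's inequality gives $P(d_k(\mathbb F_n,F)>r)\le2/r^2$. For $k>n/2$, apply it to each half of $[0,n]$, using symmetry, to get the bound $4/r^2$. When $d_k(\mathbb F_n,F)\le r$, the triangle inequality gives $T_k(G)\ge\rho_k^{1+r}(F,G)$ for all $G$. This proves Proposition 2.

The sequences (4) are boundaries because $\sum_je^{-(j+1)^2/2}<1/2$. Put $r_0=2/\sqrt\alpha$. Choose $R_1\ge1+r_0+2q$ so large that $\sqrt k>R_1$ implies $\sqrt k\ge j(k)+1+q$.

Let $(H,k)\in D^r$, $G\in A$ and $j=j(k)$. By the triangle inequality and the assumption on $S_{r+R_1}$,
$$\rho_k^{R_1}(H,G)\ge\beta_j^{r+R_1}(G)>0 .$$
In particular $\sqrt k\ge d_k(H,G)>R_1$. Lemma 8(b) with $c=q$ now gives
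$$\rho_k^{1+r_0}(H,G)\ge\min\{\beta_j^{r+R_1}(G)+q,\ \sqrt k\}\ge b_j(G)+q .$$
Proposition 2 completes the proof. ∎

### 4.4 Proof of Theorem 4

Put $x=\sqrt{2/\eta}$. Let $\lambda\ge x+c+4$ be an integer, to be fixed at the end, and set $R_2=2\lambda+4$. Write $\beta_j=\beta_j^r(G)$. Below, $C$ denotes absolute constants.

First, $\beta_j\ge\lambda+2$ for all $j$. Otherwise Lemma 8(a) would give $(G,k)\in D^{r+R_2}$ for some $k$, and hence $E_G\varphi\ge E_G\varphi+\eta$.

Fix an integer $m\ge\lambda+3$. We bound the number $\nu(m)$ of octaves with $\beta_j<m$. In each such octave choose a pair $(G^f,k)\in D^r$ with $\|f\|_2<m$. Set aside the octaves in which $k<m^6$ or $k>n/(5m^2)$. There are at most $C\ln m$ of them.

**Localization.** In each remaining octave, split $[0,4k)$ into $4m^2$ intervals of length $k/m^2$. Put $\theta=1-\lambda/m$ and define $h$ as follows:

- on the first interval, $h=0$;
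- on each of the other intervals, $h$ is $\theta$ times the average of $f$;
- on $[4k,\,4k+4m^2k)$, $h$ is the constant that makes $\int h=0$;
- beyond that, $h=0$.

The support of $h$ lies in $[k/m^2,5m^2k]$. Its $L^2$-norm on $[0,4k)$ is at most $\theta m=m-\lambda$. So $|\int_0^{4k}h|\le2m\sqrt k$, and the constant part has $L^2$-norm at most one. Therefore
$$\|h\|_2\le\sigma:=m-\lambda+1,\qquad\|h\|_\infty\le m^2/\sqrt k\le1/m\le1/\sigma .$$

Now compare $\int_0^th$ with $\int_0^tf$ for $t\le4k$. By the Cauchy–Schwarz inequality, removing the first interval changes the integral by at most $\sqrt k$. Averaging changes it by at most $\sqrt k$, and multiplying by $\theta$ by at most $2\lambda\sqrt k$. At $t=4k$ both depths (6) are at least $4k-2m\sqrt k\ge k$, and they are nondecreasing in $t$. Thus
$$d_k(G^f,G^h)\le2\lambda+2 .$$
It follows that $(G^h,k)\in D^{r+R_2}$, and so $E_{G^h}\varphi\ge E_G\varphi+\eta$.

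**Counting.** Octaves that differ by at least $\log_2(5m^4)+2$ give disjoint supporting intervals. So the remaining octaves fall into at most $C\ln m$ classes, to each of which Lemma 9 applies. If a class has $J$ members, then
$$\eta\le\eta/2+J^{-1/2}e^{(\sigma+x+1)^2/4}.$$
Since $\sigma+x+1\le m-2-c$, we obtain
$$\nu(m)\le C\eta^{-2}(\ln m)\,e^{(m-2-c)^2/2}.$$

**Summation.** The octaves with $m-1\le\beta_j<m$ contribute at most $\nu(m)e^{-(m-1-c)^2/2}$ to the sum in (5). That sum is therefore at most
$$C\eta^{-2}e^{c}\sum_{m\ge\lambda+3}e^{-m}\ln m .$$
This is below $1/2$ once $\lambda=\lambda(\eta,c)$ is large enough. ∎

### 4.5 Proofs of Corollaries 5 and 6

Assume (a), and fix $r$ and $c$. For large $n$, Theorem 4 applies with $\eta=1/2$ to every $G\in A_n$. Since $\beta^2\ge(\beta-c)^2+c^2$ for $\beta\ge c$, we get $S_r(A_n,D_n)\le e^{-c^2/2}$. As $c$ is arbitrary, (b) follows.

Assume (b). For each integer $m\ge2$, Theorems 1 and 3 apply with $\alpha=1/m$ and $r=m$ for all large $n$. Letting $m=m(n)\to\infty$ slowly gives (a).

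For Corollary 6(i), take $R\ge R_1(\alpha)+R_2(\eta,0)$. Theorem 4 gives $S_{R_1}(A,D)\le1/2$, and Theorem 3 applies with $r=0$. If $A$ and $\varphi$ are invariant, then so are $D$ and the boundaries (4).

For (ii), take also $R\ge1+r_0+R_2(\eta,c)$, where $r_0=2/\sqrt\alpha$ and $c=q+3$. Call $j$ exceptional if $\beta_j^{1+r_0}(G)<b_j^\circ+q$. An exceptional $j\le J$ satisfies $0\le\beta_j^{1+r_0}(G)-c\le\sqrt{2\ln J}-1$. By (5), the number of such $j$ is at most
$$\tfrac12\exp\big((\sqrt{2\ln J}-1)^2/2\big)\le Je^{-\sqrt{2\ln J}}.$$
For the other octaves use Proposition 2. ∎

### 4.6 Proof of Theorem 7(i)

**Notation.** Let $V=\ln Q_0$ in (S), and $V=Q_0$ otherwise. For a depth $k$ put
$$s_0=\ln(n/k),\qquad a(v)=V'(s_0+v)/V'(s_0),\quad v\ge0.$$
Define a constant $g$ and functions $p$ and $m$ by the table.

| | $g$ | $p(v)$ | $m(v)$ |
|---|---|---|---|
| (S) | $0$ | $1$ | $1+\Delta$ |
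| (LS) | $\gamma$ | $v-1/(1+\gamma)$ | $e^{\Delta p(v)}$ |
| (GP) | $0$ | $1-2v+v^2/2$ | $e^{\Delta p(v)}$ |

In each case $a'/a\to g$ uniformly on $[0,\infty)$ as $s_0\to\infty$. In (S) this holds because $V''/V'=\gamma_0-Q_0'/Q_0$, and $Q_0'/Q_0\to\gamma$ by l'Hôpital's rule.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(e^{-s}ds)$ on $(0,\infty)$. Put $e_g(s)=\int_0^se^{gv}dv$ and
$$\psi_*(s)=\int_0^se^{-g(s-v)}p(v)\,dv .$$
Direct calculation gives $\|\psi_*'\|=1/\kappa$ in all three cases, together with the following facts.

- In (S), $\psi_*'=1$.
- In (LS), $\psi_*'(s)=e_{-\gamma}(s)-e^{-\gamma s}/(1+\gamma)$. This function is increasing and orthogonal to $e^{-\gamma s}$.
- In (GP), $\psi_*'$ is the second Laguerre polynomial, so it is orthogonal to all affine functions.

If $\psi$ is locally absolutely continuous and $\psi(s)^2e^{-s}\to0$, integration by parts gives
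$$\|\psi-\psi'\|^2=\psi(0)^2+\|\psi'\|^2.\tag{8}$$

**Passing to the limit.** Write $k=k_n$ and $\Delta=\Delta_n$. By Proposition 2, it is enough to show that, for every fixed $r$,
$$\liminf_n\ \inf_G\frac{\rho_k^r(F_n,G)}{|\Delta|\sqrt k}\ge\frac1\kappa,$$
where $G$ runs over the wrong model. Suppose that, along a subsequence, $G_n$ belongs to the wrong model and
$$\|h_n\|_2\le c|\Delta|\sqrt k,\qquad d_k(F_n,G_n^{h_n})\le r .$$
We must show that $c\ge1/\kappa$.

The functions $Y_n(\tau)=(k\Delta)^{-1}\int_0^{k\tau}h_n$ satisfy $\int Y_n'^2\le c^2$. Along a further subsequence they converge uniformly on $[0,1]$ to an absolutely continuous $Y$ with $Y(0)=0$ and $\int_0^1Y'^2\le c^2$.

For $s>0$ put $\tau_n(s)=n\overline G_n(Q_{F_n}(s_0+s))/k$. By (6), for large $n$,
$$|\tau_n(s)+\Delta Y_n(\tau_n(s))-e^{-s}|\le r/\sqrt k=o(\Delta).$$
Since $|Y_n(\tau)|\le c\sqrt\tau$, this gives $\tau_n(s)\to e^{-s}$. Define $\psi_n$ by $\tau_n(s)=e^{-s-\psi_n(s)}$. Then
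$$\psi_n(s)/\Delta\to\psi(s):=e^sY(e^{-s}),$$
and
$$Q_{G_n}(s_0+s+\psi_n(s))=Q_{F_n}(s_0+s).\tag{9}$$
We have $\psi(s)-\psi'(s)=Y'(e^{-s})$, and $Y(\tau)^2/\tau\to0$ as $\tau\to0$. So (8) gives $\|\psi'\|\le c$.

Put $\omega=\psi-\psi_*$. It remains to prove that $\langle\omega',\psi_*'\rangle\ge0$, because then $\|\psi'\|\ge\|\psi_*'\|=1/\kappa$.

**Cases (S) and (LS).** Let $z_n(s)=\int_0^sa(v)m(v)\,dv$. Then $z_n\to e_g$, and
$$W_n(s):=\frac1\Delta\Big(\int_0^{s+\psi_n(s)}a(v)\,dv-z_n(s)\Big)\to e^{gs}\omega(s).$$
We argue on compact subintervals of $(0,\infty)$ and take $\Delta>0$. For $\Delta<0$ the monotonicity and convexity relations reverse, and division by $\Delta$ restores them.

In (S), by (9), $\Delta W_n(s)$ is an increasing affine function of
$$\ln\frac{Q_0}{Q_{G_n}}(s_0+s+\psi_n(s))+\ln\frac{Q_{F_n}}{Q_0^{1+\Delta}}(s_0+s).$$
Both terms are nondecreasing in $s$. Hence $\omega'\ge0$, and $\langle\omega',1\rangle\ge0$.

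In (LS), the margin condition says that $Q_{F_n}(s_0+s)$ is a convex function of $z_n(s)$. By (9) and $G_n\in A^-$, the quantity $Q_0(s_0+s+\psi_n(s))$ is an increasing convex function of $Q_{F_n}(s_0+s)$. So $W_n$ is a convex function of $z_n$.

In the limit, $e^{\gamma s}\omega(s)$ is a convex function of $e_\gamma(s)$, which means that $\omega'+\gamma\omega$ is nondecreasing. In the sense of distributions,
$$(e^{\gamma s}\omega')'=e^{\gamma s}(\omega'+\gamma\omega)'\ge0,$$
so $e^{\gamma s}\omega'$ has a nondecreasing version. Let $c_*$ be its value at the point where $\psi_*'$ changes sign. By orthogonality,
$$\langle\omega',\psi_*'\rangle=\langle e^{\gamma s}\omega'-c_*,\ e^{-\gamma s}\psi_*'\rangle\ge0 .$$

**Case (GP).** Let $g_n$ be the shape of $G_n$ and put $\gamma_n=\gamma_{F_n}(s_0)$. By the margin condition,
$$z_n(s):=\frac{Q_{F_n}(s_0+s)-Q_{F_n}(s_0)}{Q_{F_n}'(s_0)}=e_{\gamma_n}(s)+\Delta\big(s^3/6+o(1)\big).$$
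By (9), $e_{g_n}(s+\psi_n(s))=\mu_n+\sigma_nz_n(s)$ for some constants $\mu_n$ and $\sigma_n>0$. On the right-hand side, the ratio of the increments over $[2,3]$ and $[1,2]$ tends to one. On the left-hand side this is possible only if $g_n\to0$. Expanding both sides gives
$$\Delta\big(\psi(s)-s^3/6+o(1)\big)=\mu_n+(\sigma_n-1)(s+o(1))-(g_n-\gamma_n)\big(s^2/2+o(1)\big).$$
Taking $s=1,2,3$ yields a linear system whose matrix has an invertible limit. So $\mu_n/\Delta$, $(\sigma_n-1)/\Delta$ and $(g_n-\gamma_n)/\Delta$ converge, and $\psi(s)-s^3/6$ is a polynomial of degree at most two. Hence $\omega'$ is affine and $\langle\omega',\psi_*'\rangle=0$.

**Selection.** The margin also holds at depth $k^-=\lfloor k_n-k_n^{3/4}\rfloor$, and $\ell(k^-)\sim\ell(k_n)$. So the wrong model is refuted by depth $k^-$ with probability tending to one. If $n\overline F_n(u)=k_n$, then $P(N_u\ge k^-)\to1$. Theorem 1 completes the proof. ∎

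### 4.7 Proof of Theorem 7(ii)

Put $K=k_n$. Let $k$ run over the numbers $\lceil\sqrt K\rceil\lceil5\ln K\rceil^i\le K$, $i\ge0$. Their number $J$ satisfies $\ln J\sim\ln\ln K$. For each $k$ put $\Delta=\pm(1-\varepsilon)\kappa\,\ell(k)$. We keep the notation of Section 4.6. All estimates below are uniform in $k$.

**Construction.** For $s\ge0$ define $\psi_k(s)$ by
$$\int_0^{s+\psi_k(s)}a(v)\,dv=\int_0^sa(v)m(v)\,dv.\tag{10}$$
This is possible because $Q_0$ is unbounded. Let $H_k$ have quantile function $Q_0$ on $(0,s_0]$, and put
$$Q_{H_k}(s_0+s)=Q_0(s_0+s+\psi_k(s)),\qquad s\ge0.$$
In (S), $Q_{H_k}$ is proportional to $Q_0^{1+\Delta}$ beyond $s_0$. In the other two cases $Q_{H_k}'(s_0+s)=m(s)Q_0'(s_0+s)$. So $H_k$ has margin $\Delta$ at depth $k$. In (S) and (LS) it follows the right model to that depth, as one sees by continuing its tail downwards as a multiple of $Q_0^{1+\Delta}$ or as an affine function of $Q_0$, respectively.

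**The size of the perturbation.** Let $0\le v\le s\le2\ln k$. For large $n$,
$$|m(v)-1|\le C|\Delta|(1+v)^2,\qquad a(v)\le a(s)e^{(s-v)/8}.$$
So (10) gives $|\int_s^{s+\psi_k(s)}a|\le C|\Delta|e^{s/8}a(s)$. Here $|\Delta|e^{s/8}\le|\Delta|k^{1/4}\to0$, and $a'/a$ is bounded. Using also $1+\psi_k'(s)=m(s)a(s)/a(s+\psi_k(s))$, we obtain
$$|\psi_k(s)|+|\psi_k'(s)|\le C|\Delta|e^{s/8},\qquad s\le2\ln k.\tag{11}$$
The same two identities show that $\psi_k/\Delta\to\psi_*$ and $\psi_k'/\Delta\to p-g\psi_*=\psi_*'$ pointwise.

Write $H_k=F_0^{h}$. Then $h=0$ on $(k,n]$, and at $t(s)=ke^{-s-\psi_k(s)}$ we have
$$1+h(t(s))=\frac{e^{\psi_k(s)}}{1+\psi_k'(s)} .$$
Thus $h(t(s))/\Delta\to\psi_*(s)-\psi_*'(s)$, and $|h(t(s))|\le C|\Delta|e^{s/8}$ for $s\le2\ln k$.

**Localization.** Put $s^*=\ln\ln K$ and $t^*=t(s^*)$. Let $\tilde h=h$ on $[t^*,k]$. On $(k,2k]$ let $\tilde h$ be the constant that makes its integral zero, and put $\tilde h=0$ elsewhere. By (11), that constant equals
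$$e^{-s^*}-t^*/k=O\big(|\Delta|e^{-7s^*/8}\big).$$
Beyond $s=2\ln k$, both $H_k$ and $F_0$ have expected count $O(1/k)$. Hence
$$\int_0^n\Big(\sqrt{1+h}-\sqrt{1+\tilde h}\Big)^2dt\le Ck\Delta^2e^{-3s^*/4}+C/k\to0 .$$
The left-hand side is $n$ times the squared Hellinger distance between $H_k$ and $F_0^{\tilde h}$. So the total variation distance between the corresponding laws of the sample tends to zero.

By dominated convergence and (8),
$$\|\tilde h\|_2^2=k\Delta^2\big(\|\psi_*'\|^2+o(1)\big)=\big(2(1-\varepsilon)^2+o(1)\big)\ln\ln K .$$
Put $\sigma=(1-\varepsilon/2)\sqrt{2\ln\ln K}$. For large $n$ we have $\|\tilde h\|_2\le\sigma$ and $\|\tilde h\|_\infty\le C|\Delta|(\ln K)^{1/8}\le1/\sigma$. The supports lie in the disjoint intervals $[k/(2\ln K),2k]$.

**Conclusion.** Apply Lemma 9 with $x=\sqrt\sigma$. Since $\ln J\sim\ln\ln K$, its bound tends to zero. Hence
$$\frac1J\sum_kE_{H_k}\varphi_n\le E_{F_0}\varphi_n+o(1).$$
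Take for $k_n'$ a depth at which $E_{H_k}\varphi_n$ is smallest, and put $F_n=H_{k_n'}$.

Finally, given a selection procedure, apply this result with the plus sign to the event of selecting $A^+$, and with the minus sign to the event of selecting $A^-$. Under $F_0$ the probabilities of these two events sum to at most one, which gives the last assertion. ∎
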